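# A Randomized Sweep and Its Use in Beating the Factor Two for Euclidean Clusters with a Few Strays

Claude

*Autonomous unpublished manuscript*

## Abstract

Three criteria for dividing a finite subset $X$ of an inner product space into $k$ compact clusters are considered: the largest diameter, the largest radius, and Dunn's ratio of separation to diameter. When $k$ and the dimension are both part of the input, the best approximation factor known in polynomial time is two, a factor available in every metric space. It is shown that for every $\varepsilon>0$ there is a $\delta>0$, depending only on $\varepsilon$, such that each criterion can be approximated within $2-\delta$ in randomized polynomial time, with $k$ clusters, provided that a fraction $\varepsilon$ of the points may be left unassigned as strays. The comparison is with the best partition of the whole of $X$. For the radius, $\delta$ is polynomial in $\varepsilon$. For the other two criteria, our general bound on $\delta$ is doubly exponentially small in a power of $1/\varepsilon$. No such algorithms exist for the maximum norm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Whether the factor two can be beaten with no strays at all remains open.

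## 1. Introduction

Partitioning algorithms are commonly judged by the size of the clusters they produce and by the gaps between them. Dunn [1] combined the two in an index $\alpha$, the least distance between clusters divided by the largest cluster diameter, and called the clusters compact and separated when $\alpha>1$. Finding direct maximization of such indices impractical, he made two concessions. He restricted attention to metrics induced by an inner product, and in his last experiment he allowed the clusters to be accompanied by a thin background of strays. Our concern here is with what these two concessions are worth computationally.

In an arbitrary metric space the situation is settled. The largest diameter and the largest radius of a $k$-partition can be approximated within a factor two [2], [3], and so can Dunn's index [4]. No smaller factor is possible unless $\mathrm P=\mathrm{NP}$. For the radius, the factor two is also attainable with a prescribed number of strays [5]. The same factor appears in the sampling tests of Alon, Dar, Parnas and Ron [6].

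In Euclidean space the situation is not settled. Feder and Greene [7] proved hardness below $1.969$ for the diameter and below $1.822$ for the radius (see [8] for a recent account). Polynomial algorithms have remained at two. Smaller factors are known at the price of time exponential in $k$ [9], [10]; for fixed $k$ see also [11]. In a fixed dimension, the shifting method [12] gives nearly optimal clusters if a few extra ones are allowed. In high dimension, greedy selection among the balls of [9] gives a factor below two in polynomial time, but its guarantee leaves a fraction $1/e$ of the points uncovered, or else multiplies $k$ by about $\log(1/\varepsilon)$ to leave a fraction $\varepsilon$. We know of no earlier polynomial algorithm which, for unrestricted $k$ and dimension, beats the factor two with $k$ clusters and an arbitrarily small fraction of strays.

We give such algorithms for the diameter (Sect. 4), the radius (Sect. 5), and Dunn's index $\alpha$ (Sect. 6). They are randomized, and the improvement $\delta$ depends only on the permitted fraction $\varepsilon$ of strays. The improvement is very small, and its interest lies in its independence of $k$, of the number of points, and of the dimension. Strays alone do not produce it: in the maximum norm the factor two remains optimal even when a quarter of the points may be discarded (Sect. 2).

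The idea is as follows. A cluster of diameter 1 containing $t$ lies in the unit ball about $t$, and this is the source of the factor two. In an inner product space, the ball has diameter near 2 only because of pairs that are nearly antipodal about $t$. If the data are swept in a random direction, one member of such a pair usually lies behind $t$ and has been dealt with already, so that half of the ball suffices.

Two difficulties must be overcome. First, the point $t$ depends on the direction, and a large cluster contains many pairs that are nearly level. We therefore sweep only a sample, with a bounded number of points per cluster on average (Sect. 3). Second, in high dimension a point may have many approximate antipodes, and no hyperplane need separate all such pairs. This is met by a choice of scale in Sect. 4, and by a reduction of dimension in Sect. 5.

## 2. Compact Clusters and Strays

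Let $X$ be a set of $n$ points in $R^d$ with a norm $\|\cdot\|$, and let $1\le k<n$. The points carry positive weights $w(x)$ with sum 1; uniform weights give fractions of points. We write $B(c,r)$ for the closed ball with center $c\in R^d$ and radius $r$. The radius of a set is that of its smallest enclosing ball. Points belonging to none of a given family of sets are called *strays*.

For disjoint non-empty sets $X_1,\dots,X_k$, with $k\ge2$, Dunn's index is

$$\alpha=\frac{\min_{i\ne j}\operatorname{dist}(X_i,X_j)}{\max_i\operatorname{diam}X_i},$$

with the value $\infty$ if the denominator vanishes. Over all $k$-partitions of the whole of $X$, let $\Delta(k)$ be the least possible largest diameter, $\Gamma(k)$ the least possible largest radius, and $\bar\alpha(k)$ the greatest index.

**Approximation Problem with Strays.** Given constants $0<\varepsilon<1$ and $c\ge1$, find $k$ disjoint subsets of $X$ whose strays have weight at most $\varepsilon$, and which, according to the version considered,

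a) have diameters at most $c\,\Delta(k)$;

b) have radii at most $c\,\Gamma(k)$;

c) are non-empty and have index at least $\bar\alpha(k)/c$.

Running times count arithmetic operations, square roots, and draws of uniform or Gaussian random numbers. "Polynomial" means polynomial in $n$ and $d$ for fixed $\varepsilon$. Our algorithms succeed with probability at least $1/2$, which repetition makes as large as desired.

We first record that some geometric restriction is necessary.

**Theorem 1.** For the maximum norm, with $\varepsilon=1/4$ and any $c<2$, none of the three versions can be solved in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* Take a $k$-colorable graph with $\nu>k\ge2$ vertices, and add $\nu$ isolated vertices. Put distance 2 between adjacent vertices and distance 1 between all other pairs, and use uniform weights. Mapping each vertex to its vector of distances embeds this metric isometrically in the maximum norm, where the radius of a set is half its diameter. Thus $\Delta(k)\le1$, $\Gamma(k)\le1/2$, and $\bar\alpha(k)\ge1$.

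A solution of any version retains at least $\nu/2$ original vertices and at least one added vertex. The latter is at distance 1 from every other point, so in version c the numerator of the index is 1. In each version, therefore, all diameters are less than 2, and we have properly colored half of the graph with $k$ colors.

Repeating on the uncolored vertices, and trying every $k$, approximates the chromatic number within $O(\log\nu)$. But approximation within $\nu^{1-\gamma}$ is NP-hard for every $\gamma>0$ [13]. QED

From now on the norm is induced by an inner product $\langle\cdot|\cdot\rangle$. The parallelogram law will be used in two forms.

**Lemma 1.**

a) If $\|y-a\|\le s$ and $\|y-b\|\le s'$, then

$$\Big\|y-\frac{a+b}2\Big\|^2\le\frac{s^2+s'^2}2-\frac{\|a-b\|^2}4 .$$

b) If $p,p'\in B(t,1)$ and $\|p-p'\|>2-\gamma$, where $0<\gamma<2$, then $\|p+p'-2t\|<2\sqrt\gamma$.

*Proof.* Part a follows from $\|2y-a-b\|^2+\|a-b\|^2=2\|y-a\|^2+2\|y-b\|^2$. The same identity gives $\|p+p'-2t\|^2<4-(2-\gamma)^2<4\gamma$ in part b. QED

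Throughout, $\eta$ is a parameter with $0<\eta\le1/10$. It will eventually be set equal to $\varepsilon/12$.

## 3. The Leader Process on a Sample

Both of our sweeps supply the following data to a common final stage:

1. at most $\eta k$ *preliminary* subsets of $X$, chosen deterministically, whose strays form a set $Y$;
2. a total order $\prec$ on $Y$;
3. for each $t\in Y$, a set $Q(t)\subseteq Y$ containing $t$.

The order and the sets $Q(t)$ may be random. The final stage applies the familiar leader rule [14] to a sample.

**Leader Process**

*Step 1.* Draw $N=\lfloor k/\eta\rfloor$ points from the distribution $w$, independently of one another and of the data above.

*Step 2.* Scan the distinct sample points lying in $Y$ in increasing order. Call $t$ a *leader* if it belongs to $Q(t')$ for no earlier leader $t'$.

*Step 3.* Collect the preliminary sets and the sets $Q(t)$ of the leaders. Make them disjoint by assigning each covered point of $X$ to one set containing it. Keep the $k$ heaviest, or all of them if there are fewer than $k$.

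For the analysis, fix disjoint subsets $C_1,\dots,C_k$ of $Y$. Let $G\subseteq Y$ be an *exceptional* set containing $Y\setminus\bigcup C_i$. It may depend on the random data in 2 and 3, but not on the sample.

**Definition 1.** An ordered pair $(t,p)$ *fails* in $C_i$ if $t,p\in C_i$, $t\notin G$, $t\prec p$, and $p\notin Q(t)$.

Put

$$\varphi_i=\sum_{t,p\in C_i}w(t)\,w(p)\Pr[(t,p)\text{ fails}],\qquad \theta=E\,w(G)+\sum_{i=1}^k\sqrt{2\varphi_i}.\tag{1}$$

**Theorem 2.** The strays of the Leader Process have expected weight at most $2\eta+\theta+\theta/\eta$. In particular, this is at most $6\eta$ when $\theta\le3\eta^2$.

*Proof.*

a) Let $L_m$ be the number of leaders in a sample $x_1,\dots,x_m$. The expected number of leaders in $G$ is at most $m\,E\,w(G)$.

Suppose $C_i\setminus G$ contains $\ell_i$ leaders. Any two of them, taken in increasing order, form a failing pair. Hence $\ell_i(\ell_i-1)\le2F_i$, where $F_i$ counts the pairs of indices $a\ne b$ for which $(x_a,x_b)$ fails in $C_i$. Since $EF_i\le m^2\varphi_i$, Jensen's inequality gives

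$$E(\ell_i-1)_+\le E\sqrt{2F_i}\le m\sqrt{2\varphi_i}.$$

Summing over $i$, we obtain

$$E(L_m-k)_+\le m\theta.\tag{2}$$

b) We bound the weight left uncovered in Step 2 by a standard leave-one-out argument (cf. [15]). Draw one more point $x_{N+1}$. Suppose it lies in $Y$ and in none of the sets $Q(t)$ of the leaders of $x_1,\dots,x_N$.

Every sample point in $Y$ is covered by such a set, so $x_{N+1}$ differs from all of $x_1,\dots,x_N$. Inserting it does not change the leaders that precede it. It is therefore a leader of the enlarged sample, and occurs there exactly once.

At most $L_{N+1}$ indices have this last property, and the indices are exchangeable. By (2), the expected uncovered weight is at most

$$\frac{EL_{N+1}}{N+1}\le\frac k{N+1}+\theta\le\eta+\theta .$$

c) If Step 3 collects $M>k$ sets, the $M-k$ lightest have total weight at most $(M-k)/M\le(M-k)/k$. Since $M\le\eta k+L_N$, the expected loss in Step 3 is at most $\eta+N\theta/k\le\eta+\theta/\eta$. Adding the bounds in b and c completes the proof. QED

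It remains to construct sets $Q(t)$ whose size is bounded away from twice the optimum, and for which failing pairs are rare.

## 4. Sweep I: The Diameter

We take the target diameter to be 1. Define a rapidly decreasing sequence of scales by

$$J=\lceil\eta^{-3}\rceil,\qquad R_1=\eta^4,\qquad R_{j+1}=R_j^2/64,$$

and put

$$\delta_1=2R_{J+1}=128\,(\eta^4/64)^{2^J}.\tag{3}$$

For $a,b\in X$, not necessarily distinct, the *lens* of $a$ and $b$ is $B(a,\|a-b\|)\cap B(b,\|a-b\|)$.

**Sweep I**

*Step 1.* Start with $Y=X$. While the lens of some pair with $\|a-b\|\le1.1$ meets $Y$ in a set of weight greater than $1/(\eta k)$, make that set a preliminary set and remove it from $Y$.

*Step 2.* Choose $j$ uniformly from $\{1,\dots,J\}$, and put

$$R=R_j,\qquad\rho=R/2,\qquad r=R_{j+1}=\rho^2/16 .$$

Call a pair of points of $Y$ *intermediate* if their distance lies in $[\rho,R]$.

*Step 3.* Give each $x\in Y$ the residual weight $w(x)$. While some intermediate pair $x,y$ has two positive residual weights, subtract the smaller from both and record it as $m(x,y)=m(y,x)$. All other values of $m$ are zero. Let $S$ consist of the points with residual weight zero, and let $U=Y\setminus S$.

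*Step 4.* For each $t\in S$, choose a *partner* $q(t)$, equal to $q$ with probability $m(t,q)/w(t)$. Put

$$Q(t)=Y\cap B(t,1)\cap B(q(t),1+r).$$

*Step 5.* The set $U$ contains no intermediate pair. Since $R=2\rho$, the relation $\|x-y\|<\rho$ is an equivalence relation on $U$. Choose a representative in each class, and let $b(x)$ be the representative of the class of $x$. Draw a standard Gaussian vector $g$, and put $h(x)=\langle g|b(x)\rangle$.

*Step 6.* For $t\in U$, call $p,p'\in U\cap B(t,1)$ *opponents at $t$* if $\|p-p'\|>2-2r$. Let $Q(t)$ consist of those $p\in U\cap B(t,1)$ for which $h(p)>h(p')$ for every opponent $p'$ of $p$ at $t$.

*Step 7.* Order $Y$ by placing $S$ first, in any order, and then $U$ by increasing $h$, with ties broken arbitrarily. Run the Leader Process.

Step 1 makes at most $\eta k$ removals, and Step 3 makes at most $n$ subtractions. Thus the algorithm is polynomial. Also $t\in Q(t)$ in both Step 4 and Step 6, as required in Sect. 3.

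**Theorem 3.**

a) Every set returned by Sweep I has diameter at most $2-\delta_1$.

b) Suppose that $k$ subsets of $X$ of diameter at most 1 cover weight at least $1-\eta^2$. Then the strays of Sweep I have expected weight at most $6\eta$.

*Proof.*

a) By Lemma 1a, a preliminary set has diameter at most $1.1\sqrt3<1.91$.

For $t\in S$ we have $\|t-q(t)\|\ge\rho$. By Lemma 1a, the squared distance from any point of $Q(t)$ to $(t+q(t))/2$ is at most

$$\frac{1+(1+r)^2}2-\frac{\rho^2}4=1-3r+\frac{r^2}2\le(1-r)^2 .$$

Hence $\operatorname{diam}Q(t)\le2-2r$.

For $t\in U$, two opponents cannot both belong to $Q(t)$, since each would have to be strictly higher than the other. Again $\operatorname{diam}Q(t)\le2-2r$. Finally, $2r\ge\delta_1$.

b) Make the $k$ given sets disjoint, intersect them with the final set $Y$, and call the results $C_1,\dots,C_k$. We shall choose $G$ so that $\theta\le3\eta^2$ in (1).

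*The exceptional set.* Every non-empty finite set lies in the lens of a pair realizing its diameter. After Step 1, therefore, every subset of $Y$ of diameter at most $1.1$ has weight at most $1/(\eta k)$.

For $0\le s\le R_1$, let $C_i(s)$ be the set of points of $Y$ within distance $s$ of $C_i$. Its diameter is at most $1+2s\le1.1$. Consequently the non-decreasing function

$$\Phi(s)=\sum_{i=1}^k w(C_i(s))$$

satisfies $0\le\Phi(s)\le1/\eta$.

Call $q\in Y$ *unstable* if $q\in C_i(R)\setminus C_i(r)$ for some $i$. The unstable points have weight at most $\Phi(R_j)-\Phi(R_{j+1})$. These differences telescope, so their average over $j$ is at most $1/(\eta J)\le\eta^2$.

Let $G$ consist of $Y\setminus\bigcup C_i$ together with the points of $S$ whose partners are unstable. For a fixed $j$, the expected weight of the latter points is

$$\sum_{t\in S}\ \sum_{q\text{ unstable}}m(t,q)\le\sum_{q\text{ unstable}}w(q).$$

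It follows that

$$E\,w(G)\le2\eta^2.\tag{4}$$

*Failing pairs.* Condition on $j$, which determines $S$, $U$ and the representatives. Fix $t,p\in C_i$, and note that $p\in B(t,1)$.

*Case 1* ($t\in S$). The partner $q(t)$ lies within $R$ of $t\in C_i$. If $t\notin G$, the partner is not unstable, so it lies within $r$ of some point of $C_i$. Then $C_i\subseteq B(q(t),1+r)$, and $p\in Q(t)$. The pair cannot fail.

*Case 2* ($t\in U$). Failure requires $t\prec p$, hence $p\in U$ and $h(t)\le h(p)$. It also requires an opponent $p'$ of $p$ at $t$ with $h(p')\ge h(p)$.

By Lemma 1b, every opponent $p'$ of $p$ at $t$ satisfies

$$\|p+p'-2t\|<2\sqrt{2r}<\rho .$$

Any two opponents are therefore less than $2\rho=R$ apart. As $U$ contains no intermediate pair, they belong to the same class. Thus the vectors

$$e=b(p)-b(t),\qquad v=b(p)+b(p')-2b(t)$$

depend neither on the choice of opponent nor on $g$.

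Each point is within $\rho$ of its representative, and $\|p-t\|\ge\|p-p'\|-1>1-2r$. Hence

$$\|v\|<5\rho,\qquad\|e\|\ge1-2r-2\rho\ge0.9 .$$

The inequalities $h(t)\le h(p)\le h(p')$ imply

$$\langle g|e\rangle\ge0\ge\langle g|e-v/2\rangle.\tag{5}$$

By rotational invariance, as in [16], the probability of (5) is $1/(2\pi)$ times the angle between $e$ and $e-v/2$. This angle is acute, and its sine is at most $\|v\|/(2\|e\|)\le3\rho$. The angle is therefore at most $3\pi\rho/2$, and the probability of failure is at most $3\rho/4\le\eta^4/2$.

The two cases give $\varphi_i\le\eta^4w(C_i)^2/2$, whence $\sum_i\sqrt{2\varphi_i}\le\eta^2$. Together with (4), this yields $\theta\le3\eta^2$, and Theorem 2 applies. QED

**Corollary 1.** Let $\eta=\varepsilon/12$. Version a of the Approximation Problem with Strays can be solved in randomized polynomial time with $c=2-\delta_1$. This remains true if $\Delta(k)$ is replaced by the least $D$ for which $k$ sets of diameter at most $D$ cover weight $1-\eta^2$.

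*Proof.* It suffices to prove the second assertion. If $D=0$, the $k$ heaviest points are a solution. Otherwise $D$ is a distance between two points of $X$. Run Sweep I with each such distance as the unit of length. Among the results whose strays weigh at most $\varepsilon$, keep the one with the least largest diameter. For the correct unit, Theorem 3 and Markov's inequality give success with probability at least $1/2$. QED

The small size of (3) comes from the search for a scale. That search is unnecessary when the points are not close together.

**Corollary 2.** If distinct points of $X$ are at least $s$ apart, replace the choice in Step 2 by $R=\min(s/2,\eta^4)$, with $\rho=R/2$ and $r=\rho^2/16$. Theorem 3 then holds with $R^2/32$ in place of $\delta_1$.

*Proof.* There are no intermediate pairs, so $S$ is empty and we may take $G=Y\setminus\bigcup C_i$. The remainder of the proof is unchanged, and $2r=R^2/32$. QED

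## 5. Sweep II: The Radius

We now take the target radius to be 1. A unit ball containing $t$ lies in $B(t,2)$, and only its points near the antipode of $t$ are close to the boundary of $B(t,2)$. We shall reach these points by moving the center slightly away from $t$. Put

$$H=\lceil\eta^{-5}\rceil,\qquad\sigma=\frac1{512H^2},\qquad\kappa=\frac{\sigma^2}{16},\qquad\delta_2=\frac{\kappa^2}8 .$$

Since $H\le2\eta^{-5}$, we have

$$\delta_2=2^{-47}H^{-8}\ge2^{-55}\eta^{40}.$$

**Definition 2.** A point $p$ is *far* from $t$ if $2-\kappa<\|p-t\|\le2$. A point $p\in Y$ is *dense*, relative to the current set $Y$, if $w(Y\cap B(p,\sigma))\ge\eta^4/k$.

For each $t\in Y$, let $Z_t$ be a maximal set of dense points which are far from $t$ and pairwise more than $2\sigma$ apart. These sets are constructed greedily, and are recomputed whenever $Y$ changes.

**Lemma 2.** If $|Z_t|\ge2H$, then one can find in polynomial time a ball of radius $2-\sigma$ which meets $Y$ in weight at least $1/(\eta k)$.

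*Proof.* We use Bang's choice of signs [17]. Take $z_1,\dots,z_{2H}\in Z_t$ and put $e_i=z_i-t$, so that $1\le\|e_i\|\le2$. For signs $s_i=\pm1$, let $u=\sum s_ie_i$.

If $\langle s_ie_i|u\rangle<1/2$, reversing $s_i$ increases $\|u\|^2$ by more than 2. Since $\|u\|\le4H$, at most $8H^2$ reversals lead to signs with $\langle s_ie_i|u\rangle\ge1/2$ for all $i$. Reversing all signs if necessary, we may assume that at least $H$ of them are positive.

Put $c=t+u/(32H^2)$. For each positive sign,

$$\|z_i-c\|^2\le4-\frac1{32H^2}+\frac{16H^2}{(32H^2)^2}=4-\frac1{64H^2},$$

so that $\|z_i-c\|\le2-2\sigma$. Hence $B(c,2-\sigma)$ contains $H$ of the disjoint balls $B(z_i,\sigma)$. These meet $Y$ in total weight at least $H\eta^4/k\ge1/(\eta k)$. QED

**Sweep II**

*Step 1.* Start with $Y=X$. While some $|Z_t|\ge2H$, take the ball of Lemma 2, make its intersection with $Y$ a preliminary set, and remove that set from $Y$.

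*Step 2.* Draw a standard Gaussian vector $g$. For $t\in Y$, let $\pi_t$ be the orthogonal projection onto the span of $\{z-t:z\in Z_t\}$. Put

$$c_t=t+\frac\kappa2\,\frac{\pi_tg}{\|\pi_tg\|},\qquad Q(t)=Y\cap B(c_t,2-\delta_2),$$

with $c_t=t$ if $\pi_tg=0$.

*Step 3.* Order $Y$ by increasing $\langle g|x\rangle$, and run the Leader Process.

Again there are at most $\eta k$ preliminary sets, and $t\in Q(t)$.

**Theorem 4.**

a) Every set returned by Sweep II has radius at most $2-\delta_2$.

b) Suppose that $k$ balls of radius 1 cover weight at least $1-\eta^2$. Then the strays of Sweep II have expected weight at most $6\eta$.

*Proof.* Part a holds by construction, since $\sigma\ge\delta_2$.

For part b, choose disjoint sets $C_i\subseteq Y$, each contained in one of the given balls, which together contain all points of $Y$ covered by those balls. Let $G=Y\setminus\bigcup C_i$, so that $w(G)\le\eta^2$. Fix $t,p\in C_i$; then $\|p-t\|\le2$.

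*Case 1* ($p$ is not far from $t$). Here $\|p-c_t\|\le2-\kappa/2\le2-\delta_2$, and the pair cannot fail.

*Case 2* ($p$ is far from $t$ and is not dense). Let $o$ be the center of the unit ball containing $C_i$. By Lemma 1b, every point of $C_i$ that is far from $t$ lies within $2\sqrt\kappa=\sigma/2$ of $2o-t$. All such points therefore lie in $B(p,\sigma)$, and their total weight is less than $\eta^4/k$. Summing over $t$, we find that this case contributes at most $\eta^4w(C_i)/k$ to $\varphi_i$.

*Case 3* ($p$ is far from $t$ and is dense). By maximality, $p$ lies within $2\sigma$ of a point of $Z_t$. Thus $\pi_tg\ne0$ almost surely, and the vector

$$v=(p-t)-\pi_t(p-t)$$

has norm at most $2\sigma$.

If $\langle\pi_tg|p-t\rangle\ge\kappa\|\pi_tg\|$, then

$$\|p-c_t\|^2\le4-\kappa^2+\kappa^2/4\le(2-\delta_2)^2,$$

and $p\in Q(t)$. Since $\langle g|p-t\rangle=\langle\pi_tg|p-t\rangle+\langle g|v\rangle$, failure therefore implies

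$$0\le\langle g|p-t\rangle\le W,\qquad W=\kappa\|\pi_tg\|+|\langle g|v\rangle| .$$

After Step 1 the rank of $\pi_t$ is less than $2H$, so

$$EW\le\kappa\sqrt{2H}+2\sigma\le3\sigma .$$

Hence $\Pr[W>\sqrt\sigma]\le3\sqrt\sigma$. The variable $\langle g|p-t\rangle$ is Gaussian with variance at least 1, so it lies in $[0,\sqrt\sigma]$ with probability at most $\sqrt\sigma$. The probability of failure is thus at most $4\sqrt\sigma\le\eta^4/8$.

The three cases give

$$\varphi_i\le\frac{\eta^4w(C_i)}k+\frac{\eta^4w(C_i)^2}8 .$$

By the Cauchy–Schwarz inequality, $\sum_i\sqrt{w(C_i)/k}\le1$. Consequently

$$\sum_i\sqrt{2\varphi_i}\le\Big(\sqrt2+\frac12\Big)\eta^2<2\eta^2 .$$

Thus $\theta\le3\eta^2$, and Theorem 2 applies. QED

**Corollary 3.** Let $\eta=\varepsilon/12$. Version b of the Approximation Problem with Strays can be solved in randomized polynomial time with $c=2-\delta_2/2$. This remains true if $\Gamma(k)$ is replaced by the least radius with which $k$ balls cover weight $1-\eta^2$.

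*Proof.* Radius zero is treated as in Corollary 1. A positive optimal radius lies between $D/2$ and $D$ for some distance $D$ between points of $X$. For each such $D$, try a geometric progression of radii with ratio $1+\delta_2/4$ spanning this interval. Among the results whose strays weigh at most $\varepsilon$, keep the one obtained with the least trial radius. Now use Theorem 4, Markov's inequality, and the bound $(2-\delta_2)(1+\delta_2/4)\le2-\delta_2/2$. QED

## 6. The Separation Index

To control Dunn's index we must also keep nearby points together. As in the factor two approach to this criterion (cf. [4]), we first group them into indivisible blocks. Large blocks then turn out to be the easy ones.

**Theorem 5.** Let $2\le k<n$ and $\eta=\varepsilon/12$. Version c of the Approximation Problem with Strays can be solved in randomized polynomial time with $c=2-\delta^2/64$, where

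$$\delta=\max\Big\{\delta_1,\ \frac1{32}\min\big(\bar\alpha(k)/2,\ \eta^4\big)^2\Big\}.$$

In particular, the improvement over two has a positive lower bound depending only on $\varepsilon$. It is also bounded below by a polynomial in $\min(\varepsilon,\bar\alpha(k))$.

*Proof.* Let $P$ be an optimal partition. The numerator and denominator of its index are distances between points of $X$, so we may try all possibilities for both. We abandon any trial in which the construction below cannot be completed. Among the remaining results with stray weight at most $\varepsilon$, we return the one with the greatest index.

Consider the correct trial. Rescale so that the denominator is 1 and the numerator is $s=\bar\alpha(k)$. Join two points if their distance is less than $s$, and call the connected components *blocks*. Each block lies in one cluster of $P$, so there are at least $k$ blocks. Distinct blocks are at least $s$ apart.

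a) While some remaining block contains points $x,y$ with $\|x-y\|\ge\delta/4$, form a cluster from all remaining blocks contained in $B(x,1)\cap B(y,1)$, and remove them. By Lemma 1a, this cluster has diameter at most

$$2\sqrt{1-\delta^2/64}\le2-\delta^2/64 .$$

It contains everything that remained of the cluster of $P$ through $x$. If $k_0$ clusters are formed in this way, the remaining blocks therefore lie in at most $k-k_0$ clusters of $P$.

b) If any blocks remain, each has diameter less than $\delta/4$. Replace each by one of its points, carrying the weight of the block, and normalize the weights. These points are at least $s$ apart and are covered by $k-k_0$ sets of diameter at most 1.

Apply Theorem 3 or Corollary 2, whichever gives the larger improvement, with $k-k_0$ in place of $k$. With probability at least $1/2$, we obtain at most $k-k_0$ sets of diameter at most $2-\delta$ whose strays weigh at most $\varepsilon$. Restoring the blocks raises the diameters to at most $2-\delta/2$.

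c) We now have at most $k$ disjoint non-empty unions of blocks, each of diameter at most $2-\delta^2/64$. If there are fewer than $k$, either split one containing several blocks, or make a stray block into a new cluster. Since there are at least $k$ blocks, this can be continued until there are exactly $k$ clusters. Every block has diameter at most 1, so the diameter bound is preserved.

The resulting clusters are at least $s$ apart. Their index is therefore at least $s/(2-\delta^2/64)$. QED

The strays need not be a fixed, neglected part of the data. Because the weights are arbitrary, the usual reweighting device [18] spreads the loss over all of $X$.

**Corollary 4.** For each of the three versions, with the factors obtained above relative to $\Delta(k)$, $\Gamma(k)$ and $\bar\alpha(k)$, one can compute in randomized polynomial time a list of $T=\lceil\varepsilon^{-1}\log_2n\rceil$ clusterings attaining that factor, such that every point is a stray in at most $3\varepsilon T$ of them.

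*Proof.* Begin with unit weights. In each of $T$ rounds, solve the problem for the normalized weights and double the weights of the strays. Repeat each call often enough that all rounds succeed with probability at least $1/2$. The three optimal values do not depend on the weights.

The total weight grows by a factor of at most $1+\varepsilon$ in each round. A point which is a stray $u$ times thus satisfies $2^u\le n(1+\varepsilon)^T$. It follows that $u\le\log_2n+\varepsilon T/\ln2\le3\varepsilon T$. QED

Three questions are left undecided. The first is whether the factor two can be beaten with no strays at all. Our improvement tends to zero with $\varepsilon$, so the gap left by Feder and Greene is not closed here. Corollaries 1 and 3 do show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a proof of hardness up to the factor two cannot use negative instances in which a fixed fraction of the points must remain uncovered. The second is whether $\delta_1$ can be made polynomial in $\varepsilon$, as $\delta_2$ is. The third concerns Dunn's finer index $\beta$, which measures distances to convex hulls and is not controlled by the block construction of Theorem 5.
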